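# Multistage designs for a change point in smooth regression models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regression function is Lipschitz continuous with constant $L$ apart from one jump of size $\Delta_n$. A total of $n$ measurements with $N(0,\sigma^2)$ errors may be placed in a fixed number $K$ of stages, each planned after the earlier ones have been observed. If $\Delta_n\to0$ and $n|\Delta_n|^3/\log n\to\infty$, the minimax mean squared error for the location of the jump is shown to be asymptotic to $c_*\,486^{K-1}\{K\sigma^2/(n\Delta_n^2)\}^{2K}$. Here $c_*$ is the constant of the one-stage problem, which we characterize and place between $12$ and $16\zeta(3)$. The optimum is approached by spreading each new stage according to the cube root of the likelihood. Two-stage designs that resample evenly in a window of preassigned length lose a factor of order at least $\log^2n$. For a fixed jump the minimax mean squared error is of exact order $n^{-2K}$. We also determine the smallest jumps that can be found. As $\Delta_n\to0$, locating the jump to within $|\Delta_n|/L$ with probability tending to one takes asymptotically $48L\sigma^2|\Delta_n|^{-3}\log_K(1/|\Delta_n|)$ measurements, where $\log_K$ is the $K$ times iterated logarithm.

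*Keywords:* Adaptive sampling; Brownian motion; Discontinuity; Iterated logarithm; Minimax risk; Nonparametric regression; Optimal design

## 1. Introduction

Müller and Song (1997) locate a jump in a Lipschitz curve in two stages. A pilot estimator selects a short interval, and a weighted difference of means is then maximized over that interval. Both stages use the same $n$ equidistant measurements, and the error is $O_p(1/(n\Delta_n^2))$ even when the jump size $\Delta_n$ tends to zero. Their second stage looks at only a vanishing fraction of the data. This raises the question of how much a stage is worth if it may take new measurements, and where it should take them.

For a fixed jump, Hall and Molchanov (2003) and Lan et al. (2009) resample in shrinking windows and obtain rates close to $n^{-K}$ with $K$ stages. Mallik et al. (2020) treat such schemes for a step function with a shrinking jump. Fully sequential sampling of step functions goes back to Burnashev and Zigangirov (1974); see Graf and Thuot (2026) for recent results. Optimal constants are available when the design is given (Ibragimov and Has'minskii, 1981; Rubin and Song, 1995; Chan et al., 2021). We know of no earlier sharp comparison among all designs with $K$ stages, and of no result on how the number of stages affects the smallest jump that can be told apart from a smooth trend.

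We address both points in the model
$$y_i=g(x_i)+\varepsilon_i,\qquad g(x)=h(x)+\Delta_n1_{[\tau,\infty)}(x),\qquad \tau\in[0,1], \tag{1.1}$$
with $h$ Lipschitz continuous. To avoid boundary effects, $g$ is defined on the whole line and may be measured outside $[0,1]$.

In a *$K$-stage procedure*, the number and positions of the measurements of each stage are functions of the earlier stages and of an auxiliary randomization. Replication is allowed, and the total number of measurements never exceeds $n$. Let
$$R_K(n)=\inf\ \sup_{h,\tau}E(\hat\tau-\tau)^2, \tag{1.2}$$
where the infimum is over all $K$-stage procedures and estimators. These may depend on $\Delta_n$, on the Lipschitz constant $L$ and on the error variance $\sigma^2$.

Section 2 contains the assumptions, the proposed designs and the main results (Theorems 2.1–2.4). For normal errors, fixed $K$, $\Delta_n\to0$ and $n|\Delta_n|^3/\log n\to\infty$, we find
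$$R_K(n)\sim c_*\,486^{K-1}\Big(\frac{K\sigma^2}{n\Delta_n^2}\Big)^{2K},$$
where $c_*$ does not depend on $K$. The number 486 comes from the limit process of Müller and Song: with $W$ a two-sided Brownian motion,
$$E\Big(\int_{-\infty}^\infty e^{(W(t)-|t|/2)/3}\,dt\Big)^2=486. \tag{1.3}$$
For smaller jumps the trend becomes the main obstacle. Each further stage then replaces the logarithmic factor in the required sample size by its logarithm.

A pilot estimator is provided in Section 3. Upper and lower risk bounds are proved in Sections 4 and 5, and the results on the smallest jumps in Section 6.

## 2. Proposed designs and main results

We write $\Delta=\Delta_n$. The numbers $K\ge1$, $L>0$ and $\sigma>0$ are fixed. The assumptions are as follows.

(A1) The errors are i.i.d. $N(0,\sigma^2)$. For some results it suffices that

(A1′) the errors are i.i.d. with a fixed law of mean 0 and variance $\sigma^2$, and $Ee^{s\varepsilon_i}\le e^{\kappa s^2}$ for some $\kappa$ and all $s$.

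(A2) $|h(x)-h(x')|\le L|x-x'|$ for all $x,x'$. Suprema over $h$ refer to this class.

(A3) $\Delta\to0$ and $n|\Delta|^3/\log n\to\infty$ (contiguous case); or

(A3′) $\Delta\ne0$ does not depend on $n$ (fixed jump case).

The growth condition in (A3) is the one under which condition (K5) of Müller and Song (1997) can be met.

The constant $c_*$ is defined through a *canonical experiment*. Let $\theta$ be uniform on $[0,1]$. A design is a finitely supported measure $\nu$ on $[0,1]$, with total mass $|\nu|$. At its atoms $z$ one observes variables
$$Y_z\sim N\big(1\{z\ge\theta\},\,1/\nu\{z\}\big), \tag{2.1}$$
independent given $\theta$. Let $B(\nu)$ be the mean squared error of the posterior mean $\phi_\nu(Y)$, and put
$$c_*=\liminf_{T\to\infty}\ T^2\inf_{|\nu|\le T}B(\nu). \tag{2.2}$$

**Theorem 2.1.** *One has $12\le c_*\le16\zeta(3)=19.23\ldots$ Assume (A1) and (A2).*

*(A) Under (A3),*
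$$R_K(n)=(1+o(1))\,c_*\,486^{K-1}\Big(\frac{K\sigma^2}{n\Delta^2}\Big)^{2K}. \tag{2.3}$$

*(B) Under (A3′), $n^{2K}R_K(n)$ stays bounded away from zero and infinity.*

Thus each added stage of $m$ measurements multiplies the optimal risk in the contiguous case by $486\{\sigma^2/(m\Delta^2)\}^2$. We have not evaluated $c_*$, nor the constant in (B). The value $16\zeta(3)$ corresponds to equidistant designs in (2.1), and we do not know whether these are best.

To describe the procedure, and in all proofs, we divide the data by $\sigma$ and take $\sigma=1$. The tuning constants are a small $\alpha\in(0,1/3)$, large numbers $A$ and $T$, and a design $\nu$ with $|\nu|\le T$. Put
$$m=\lfloor n/(K+2\alpha)\rfloor,\qquad N=m\Delta^2.$$

*A refining stage.* Measure at the points $i/m$, extended slightly beyond $[0,1]$ as in Section 3. Compute the pilot estimators $\tilde\tau,\tilde\Delta,\tilde\mu$ given there for $\tau$, $\Delta$ and $\mu=h(\tau)+\Delta/2$. Let $\tilde N=m\tilde\Delta^2$ and
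$$\tilde\ell(t)=-\tilde\Delta\sum_{x_i<t}(y_i-\tilde\mu).$$
Define probability densities on $[0,1]$ by
$$p^{(0)}(t)\propto e^{\tilde\ell(t)/3}\,1\{\tilde N|t-\tilde\tau|\le A\},\qquad p^{(1)}(t)\propto(1+\tilde N|t-\tilde\tau|)^{-2},$$
$$p=(1-2\alpha)p^{(0)}+\alpha p^{(1)}+\alpha. \tag{2.4}$$
Set $p=1$ outside $[0,1]$. The output of the stage is the change of scale $F(x)=\int_0^xp$.

*The final stage.* Under (A3′), simply report the pilot $\tilde\tau$ for the points $i/m$. Under (A3), the stage requires an approximation $d$ to $\Delta$. Put $N'=md^2$ and cut the line into blocks of length $l=T/N'$, with a uniformly random origin. Take two sets of measurements simultaneously:

- in each block meeting $[0,1]$, and for each atom $z$ of $\nu$, take $\lceil\nu\{z\}/d^2\rceil$ measurements at relative position $z$;
- measure on a grid of spacing $1/\lceil\alpha m\rceil$, to obtain pilots $\tilde\tau,\tilde\mu$.

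In the block containing $\tilde\tau$, form the averages $\bar y_z$ and put $Y_z=\frac12+(\bar y_z-\tilde\mu)/d$. Take the point of this block with relative position $\phi_\nu(Y)$, and report its projection onto
$$[0,1]\cap[\tilde\tau-T^{1/4}/N',\ \tilde\tau+T^{1/4}/N'].$$

*The complete procedure.* Let $g_1=g$. For $k<K$, apply a refining stage to $g_k$, with output $F_k$, and put $g_{k+1}=g_k\circ F_k^{-1}$. Measuring $g_k$ at $x$ means measuring $g$ at $F_1^{-1}\circ\dots\circ F_{k-1}^{-1}(x)$. Apply the final stage to $g_K$, with $d$ equal to the first-stage $\tilde\Delta$, or $d=\Delta$ if $K=1$. If the result is $\hat\tau_K$, report
$$\hat\tau=F_1^{-1}\circ\dots\circ F_{K-1}^{-1}(\hat\tau_K). \tag{2.5}$$
Should the plan exceed $n$ measurements, stop and report 0.

**Theorem 2.2.** *Assume (A1′) and (A2).*

*(A) For each $\gamma>0$ there are tuning constants, depending neither on $L$ nor on $\Delta$, such that under (A3) the estimator (2.5) satisfies*
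$$\limsup_{n\to\infty}\Big(\frac{n\Delta^2}{K\sigma^2}\Big)^{2K}\sup_{h,\tau}E(\hat\tau-\tau)^2\le(1+\gamma)\,c_*\,486^{K-1}.$$

*(B) Under (A3′), $\sup_{h,\tau}E(\hat\tau-\tau)^2=O(n^{-2K})$.*

For $K\ge2$ the procedure therefore needs no knowledge of $L$ or $\Delta$. With a fine equidistant $\nu$, the proof gives (A) with $16\zeta(3)$ in place of $c_*$. This explicit choice comes within a factor 1.61 of the minimax risk for every $K$.

The cube root in (2.4) has the same origin as in optimal quantization (Panter and Dite, 1951): among densities $p$, the integral $\int\pi p^{-2}$ is smallest for $p\propto\pi^{1/3}$. A definition like (2.2) also occurs in that theory (Zador, 1982). The next result shows that the density cannot be replaced by a window of preassigned length.

**Theorem 2.3.** *Assume (A1), (A2), and (A3) or (A3′). Let the first stage measure once at points of a grid of spacing at least $1/n$. Let the second measure at equidistant points spanning $[\tilde\tau-a_n,\tilde\tau+a_n]$, where $\tilde\tau$ is any first-stage statistic and $a_n>0$ is nonrandom. Then there is $c>0$ such that, for large $n$, every estimator based on these two stages satisfies*
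$$\sup_{h,\tau}E(\hat\tau-\tau)^2\ge c\,(n\Delta^2)^{-4}\log^2n.$$

We turn to jumps too small for (A3). Define
$$S_K(n)=\sup\ \inf_{h,\tau}P\big(|\hat\tau-\tau|\le|\Delta|/L\big),$$
the supremum being over the procedures in (1.2). The tolerance $|\Delta|/L$ is the distance over which the trend can imitate the jump. Write $\log_1=\log$ and $\log_{k+1}=\log\circ\log_k$.

**Theorem 2.4.** *Assume (A1) and (A2).*

*(A) If $\Delta\to0$ and*
$$\frac{n|\Delta|^3}{48L\sigma^2\log_K(1/|\Delta|)}\to\rho\in[0,\infty],$$
*then $S_K(n)\to\min(\rho,1)$.*

*(B) For all $n$, $K$ and $\Delta\neq0$, one has $R_K(n)\ge\frac1{64}\exp\{-n|\Delta|^3/(6L\sigma^2)\}$.*

By (A), a second stage lowers the critical value of $n|\Delta|^3/(L\sigma^2)$ from $16\log n$ to $48\log\log n$. By (B), no number of stages makes the mean squared error decay like a power of $n$ when $n|\Delta|^3=o(\log n)$. Hence the logarithm in (A3) cannot be removed.

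Iterated logarithms are familiar from selection problems with few rounds (Agarwal et al., 2017), and successive screening from sparse recovery (Haupt et al., 2011; Malloy and Nowak, 2014). The proof of (A) combines these ideas with an extremal kernel of the kind used by Lepski and Tsybakov (2000).

## 3. A difference-based pilot estimator

We use differences of one-sided averages, as in Müller (1992) and Loader (1996). In this section $m$ is any sequence of order $n$, and $N=m\Delta^2$. Let $w=\lceil(m^2\log m)^{1/3}\rceil$ and measure at $x_i=i/m$ for $-w\le i\le m+w$. This takes $m(1+o(1))$ measurements. Under (A3) or (A3′),
$$w/m=o(|\Delta|),\qquad w\Delta^2/\log n\to\infty,\qquad N|\Delta|\to\infty,\qquad N/n^{1/3}\to\infty. \tag{3.1}$$
Put
$$\bar y_-(j)=\frac1w\sum_{i=j-w}^{j-1}y_i,\qquad \bar y_+(j)=\frac1w\sum_{i=j}^{j+w-1}y_i,\qquad D(j)=\bar y_+(j)-\bar y_-(j).$$
Let $\tilde\jmath$ maximize $|D(j)|$ over $0\le j\le m$, and define
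$$\tilde\tau=\tilde\jmath/m,\qquad\tilde\Delta=D(\tilde\jmath),\qquad\tilde\mu=\{\bar y_+(\tilde\jmath)+\bar y_-(\tilde\jmath)\}/2.$$
We call a probability *negligible* if it is $O(n^{-r})$ for every $r$, uniformly in $h$ and $\tau$.

**Theorem 3.1.** *Assume (A1′), (A2), and (A3) or (A3′). There are a nonrandom sequence $\delta_n\to0$ and events $E_n$, with $P(E_n^c)$ negligible, on which*
$$|\tilde\Delta-\Delta|+|\tilde\mu-\mu|\le\delta_n|\Delta|. \tag{3.2}$$
*Moreover, for every $r>0$,*
$$\limsup_{n\to\infty}\ \sup_{h,\tau}E(N|\tilde\tau-\tau|)^r\le C_r<\infty. \tag{3.3}$$
*Under (A3), $C_r$ depends only on $r$ and $\kappa$.*

**Proof.** Suppose $\Delta>0$, and let $j_0=\lceil m\tau\rceil$. Choose $\delta_n'\to0$ with $\delta_n'^2w\Delta^2/\log n\to\infty$. Let $E_n$ be the event that all averages of $w$ consecutive errors are at most $\delta_n'\Delta$ in modulus. By a union bound, $P(E_n^c)$ is negligible.

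On $E_n$, uniformly in $j$,
$$D(j)=\Delta(1-|j-j_0|/w)_++o(\Delta).$$
It follows that $|\tilde\jmath-j_0|=o(w)$, that (3.2) holds, and that $D(\tilde\jmath)\ge D(j_0)$.

Next, $w\{D(j+1)-D(j)\}=y_{j+w}-2y_j+y_{j-w}$. The trend contributes at most $2Lw/m=o(\Delta)$ to this expression. Hence, for $0\le t\le w$ and large $n$,
$$w\{D(j_0\pm t)-D(j_0)\}\le-t\Delta/2+V_t^\pm,$$
where $V^\pm$ are random walks with independent steps of the form $\pm(\varepsilon_{j+w}-2\varepsilon_j+\varepsilon_{j-w})$. Apply the maximal inequality to the supermartingales $\exp(aV_t^\pm-6\kappa a^2t)$ with $a=\Delta/(24\kappa)$. This gives
$$P(E_n,\ |\tilde\jmath-j_0|\ge s)\le2\exp\{-s\Delta^2/(96\kappa)\}.$$
Since $N|\tilde\tau-\tau|\le\min\{N,\ \Delta^2(|\tilde\jmath-j_0|+1)\}$, we obtain (3.3). □

## 4. Proofs: Upper bounds

The assumptions of Theorem 2.2 are in force. Bounds are uniform in $h$ and $\tau$; for limits in law this is obtained by arguing along arbitrary sequences $(h_n,\tau_n)$. For a refining stage, define
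$$\xi=N\sup\{1/p(t):\ t\in[0,1],\ |t-\tau|\le N^{-3/2}\}.$$

**Lemma 4.1.** *Every moment of $\xi$ is bounded as $n\to\infty$. Under (A3), if $A$ is large enough in terms of $\alpha$ and $\kappa$,*
$$\limsup_{n\to\infty}\ \sup_{h,\tau}E\xi^2\le486/(1-3\alpha)^2.$$

**Proof.** The normalizing integral of $p^{(1)}$ is at most $2/\tilde N$. Thus $\xi\le C\alpha^{-1}(1+N|\tilde\tau-\tau|)^2$ on $E_n$, while $\xi\le N/\alpha$ always. Theorem 3.1 now gives moment bounds that do not depend on $A$.

Assume (A3), and let $Z_n(v)=\tilde\ell(\tau+v/N)-\tilde\ell(\tau)$ for $|v|\le2A$. By (3.1), the design covers this range and $h$ varies over it by $o(|\Delta|)$. On $E_n$, for $v>0$,
$$Z_n(v)=-\tilde\Delta\sum_{\tau\le x_i<\tau+v/N}\{\varepsilon_i+\Delta/2+o(|\Delta|)\}.$$
The sum has $v/\Delta^2+O(1)$ terms, and the case $v<0$ is symmetric. By Donsker's theorem, $Z_n$ converges weakly to $Z(v)=W(v)-|v|/2$.

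On $G=E_n\cap\{N|\tilde\tau-\tau|\le A/2\}$ and for large $n$,
$$(1-2\alpha)\xi\le\sup_{|u|\le N^{-1/2}}\int_{-2A}^{2A}e^{\{Z_n(v)-Z_n(u)\}/3}\,dv.$$
The right side converges in law to $\int_{-2A}^{2A}e^{Z/3}$.

The expectation $Ee^{\{Z(u)+Z(v)\}/3}$ equals $e^{-\max(|u|,|v|)/9}$ if $uv>0$, and $e^{-(|u|+|v|)/9}$ otherwise. Its integral over the plane is $2\cdot162+2\cdot81=486$, which proves (1.3). By uniform integrability of $\xi^2$,
$$\limsup E\xi^21_G\le486/(1-2\alpha)^2.$$
Finally, (3.3) and the Cauchy–Schwarz inequality give $\limsup E\xi^21_{G^c}\le C_\alpha/A$. □

**Lemma 4.2.** *Let $\hat\tau$ be the output of a final stage applied to (1.1), and let $\eta=N|\hat\tau-\tau|$. Uniformly over $|d/\Delta-1|\le\delta_n$, the stage uses at most $(1+\alpha+o(1))m$ measurements, and every moment of $\eta$ is bounded. Under (A3), one can choose $T$ and $\nu$ so that $\limsup\sup_{h,\tau,d}E\eta^2\le c_*+\alpha$.*

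**Proof.** Under (A3′) this is Theorem 3.1, so assume (A3). The blocks take at most $(1/l+2)(T/d^2+O(1))=m(1+o(1))$ measurements. The moment bounds follow from Theorem 3.1 and
$$N'|\hat\tau-\tau|\le T^{1/4}+N'|\tilde\tau-\tau|. \tag{4.1}$$

The relative position $\theta$ of $\tau$ in its block is uniform. Let $Y^\circ$ be the vector $Y$ computed in that block. Since $Ll=o(|\Delta|)$ and $\tilde\mu-\mu=o_p(|\Delta|)$, the central limit theorem shows that $(\theta,Y^\circ)$ converges in law to the pair in (2.1). Let
$$G=\{N'|\tilde\tau-\tau|\le T^{1/4},\quad T^{-3/4}<\theta<1-T^{-3/4}\}.$$
On $G$ the pilot selects the correct block, and the projection cannot increase the error. As $\phi_\nu$ is bounded and continuous,
$$\limsup E\eta^21_G\le T^2B(\nu).$$
By (3.3), $\limsup P(G^c)\le C_\alpha T^{-3/4}$. Together with (4.1), this gives $\limsup E\eta^21_{G^c}\le C'_\alpha T^{-1/4}$. By (2.2), there are arbitrarily large $T$ and designs with $|\nu|\le T$ and $T^2B(\nu)\le c_*+\alpha/2$. □

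**Proof of Theorem 2.2.** Each $F_k$ is an increasing bijection of the line that maps $[0,1]$ onto itself, and $F_k^{-1}$ has Lipschitz constant at most $1/\alpha$. Given the earlier stages, $g_k$ is therefore again of the form (1.1). It has the same jump size, a Lipschitz constant at most $L\alpha^{1-K}$, and a change point $\tau_k\in[0,1]$, where $\tau_{k+1}=F_k(\tau_k)$.

Lemma 4.1 thus applies conditionally to the variables $\xi_1,\dots,\xi_{K-1}$ of the refining stages. Lemma 4.2 applies conditionally to $\eta$ on the event $\{|d/\Delta-1|\le\delta_n\}$. On this event the budget is also respected for large $n$.

Put $\hat\tau_k=F_k^{-1}(\hat\tau_{k+1})$ and $e_k=|\hat\tau_k-\tau_k|$. By the definition of $\xi_k$,
$$e_k\le\xi_ke_{k+1}/N\quad\text{whenever}\quad\xi_ke_{k+1}/N\le N^{-3/2}.$$
If $\eta$ and all $\xi_k$ are at most $N^{1/4}$, this applies successively for $k=K-1,\dots,1$ and yields
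$$|\hat\tau-\tau|\le N^{-K}\,\xi_1\cdots\xi_{K-1}\,\eta.$$
The excluded events have negligible probability, by Theorem 3.1, the moment bounds and (3.1). On them $|\hat\tau-\tau|\le1$.

Successive conditioning now proves (B). Under (A3) it gives
$$\limsup N^{2K}\sup_{h,\tau}E(\hat\tau-\tau)^2\le(c_*+\alpha)\{486/(1-3\alpha)^2\}^{K-1}.$$
Since $c_*>0$ by Lemma 5.4 below, taking $\alpha$ small proves (A). □

## 5. Proofs: Lower bounds

We work in the canonical experiment (2.1). For $q\ge0$ on $[0,1]$, let
$$\Psi(q)=\Big(\int_0^1q^{1/3}\Big)^3.$$
This functional also governs second moments in guessing problems (Arıkan, 1996). Its expectation at the posterior can be computed for every design, however irregular.

**Lemma 5.1.** *If $|\nu|\le T$, the posterior density $\pi$ satisfies $E\Psi(\pi)\ge486/(T+36)^2$.*

**Proof.** Let $f_\theta$ be the density of the data. The marginal density cancels, so that
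$$E\Psi(\pi)=\int_{[0,1]^3}\int(f_{\theta_1}f_{\theta_2}f_{\theta_3})^{1/3}\,dy\,d\theta_1d\theta_2d\theta_3.$$
The inner integral is a product over the atoms. An atom $z$ contributes $e^{-\nu\{z\}/9}$ if $\min\theta_i\le z<\max\theta_i$, and 1 otherwise. Since $\int\nu[x,x+r)\,dx\le Tr$, Jensen's inequality gives
$$E\Psi(\pi)=6\int_0^1r\int_0^{1-r}e^{-\nu[x,x+r)/9}\,dx\,dr\ge6\int_0^1r(1-r)e^{-Tr/\{9(1-r)\}}\,dr.$$
With $v=r/(1-r)$, the last expression becomes
$$6\int_0^\infty\frac{v\,e^{-Tv/9}}{(1+v)^4}\,dv\ge6\int_0^\infty ve^{-(T/9+4)v}\,dv=\frac{486}{(T+36)^2}.\qquad\square$$

**Lemma 5.2.** *For all $T_0>0$ and $\alpha\in(0,1)$ there is an integer $J$ with the following property. For each design with $|\nu|\le T_0$, there are at most $J$ disjoint open intervals $I_j$ and a data-dependent step function $q=\sum_jq_j1_{I_j}$, with $0\le q\le\pi$, such that*
$$E\Psi(q)\ge(1-\alpha)\,486/(|\nu|+36)^2.$$

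**Proof.** Cut $[0,1]$ at quantiles of $\nu$ into at most $J$ open intervals, each of mass at most $T_0/J$. Let $q_j=\inf_{I_j}\pi$.

Put $u_t=\nu[0,t)$. Given $\theta$, the process $\log\pi(t)$ can be represented, up to an additive constant, as $W(u_t)-|u_t-u_\theta|/2$ for a Brownian motion $W$ on $[0,T_0]$. Its oscillation on every $I_j$ is at most
$$\omega=\sup_{|u-u'|\le T_0/J}|W(u)-W(u')|+T_0/(2J).$$
Since $\Psi(\pi)\le1$, we get $\Psi(q)\ge e^{-\omega}\Psi(\pi)\ge\Psi(\pi)-\omega$. The expectation of $\omega$ does not depend on $\nu$ and tends to zero as $J\to\infty$. Now apply Lemma 5.1. □

In a canonical $k$-stage procedure, each stage chooses a design on the basis of the past and receives fresh observations (2.1). Write $H_j(S)=(j/S)^{2j}$ for $j\ge1$, and $H_0=1$. The inequality between arithmetic and geometric means gives
$$a^{-2}H_{k-1}(b)\ge H_k(a+b),\qquad a,b>0. \tag{5.1}$$

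**Lemma 5.3.** *For all $k\ge1$ and $\alpha\in(0,1)$ there is $C>0$ such that the following holds for all $T,S\ge0$. If the first design of a randomized canonical $k$-stage procedure has mass at most $T$, and the later designs have total mass at most $S$, then*
$$E(\hat\theta-\theta)^2\ge(1-\alpha)\,c_*\,486^{k-1}\,(T+C)^{-2}H_{k-1}(S+C).$$

**Proof.** By conditioning we may fix the randomization. For $k=1$ the claim follows from (2.2), because the design has mass at most $T+C$.

Suppose the claim holds for $k$, with constants $\alpha$ and $C$, and put $c_k=(1-\alpha)c_*486^{k-1}$. Consider a procedure with $k+1$ stages. Choose $a$ with $a^2/(a+36)^2\ge1-\alpha$, and take $J$ from Lemma 5.2 with $T_0=2a+18$. Divide $[0,1]$ into $s=\lfloor T/a\rfloor+1$ equal open blocks. Their first-stage masses $t_1,\dots,t_s$ have average at most $a$.

Condition on the first-stage data and on $\theta$ lying in block $i$, where $t_i\le T_0$. Rescale this block to unit length; the original risk is $s^{-2}$ times the rescaled one. The conditional density of $\theta$ is the posterior $\pi$ for the design restricted to the block. Let $q\le\pi$ be the step function of Lemma 5.2, and write $l_j=|I_j|$.

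The second design is now determined. Let $U\le S$ be its mass and $U_j$ its mass in $I_j$. When $\theta$ ranges over $I_j$, observations outside $I_j$ have a law free of $\theta$ and act only as a randomization. The induction hypothesis, rescaled to $I_j$, therefore applies to the remaining $k$ stages. Since $\pi\ge q$, the conditional risk is at least
$$c_k\,H_{k-1}(S-U+C)\sum_j\frac{q_jl_j^3}{(U_j+C)^2}.$$
By Hölder's inequality, the sum is at least $\Psi(q)/(U+JC)^2$. By (5.1), the conditional risk is then at least
$$c_k\,\Psi(q)\,H_k\big(S+(J+1)C\big). \tag{5.2}$$

It remains to average over the data and the blocks. Let $\chi$ be the tangent line at $a$ of the convex function $t\mapsto(t+36)^{-2}$. If $t_i\le T_0$, then $E\Psi(q)\ge(1-\alpha)486\,\chi(t_i)$. If $t_i>T_0$, then $\chi(t_i)<0$, and both this inequality and (5.2) hold with $q=0$. As $\chi$ is linear and decreasing, the average of the $\chi(t_i)$ is at least $(a+36)^{-2}$. Finally,
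$$s^{-2}(a+36)^{-2}\ge(1-\alpha)(T+a)^{-2}.$$
The risk is thus at least
$$(1-\alpha)^3\,c_*\,486^k\,(T+a)^{-2}H_k\big(S+(J+1)C\big).$$
Since $\alpha$ is arbitrary, the induction is complete. □

**Lemma 5.4.** $12\le c_*\le16\zeta(3)$.

**Proof.** The lower bound follows the argument of Chazan et al. (1975). Let $\Phi$ be the standard normal distribution function. For $|\nu|\le T$ and $0<r<1$,
$$\begin{aligned}P(|\hat\theta-\theta|\ge r/2)&\ge\int_0^{1-r}\{P_x(\hat\theta\ge x+r/2)+P_{x+r}(\hat\theta\le x+r/2)\}\,dx\\&\ge\int_0^{1-r}2\Phi\big(-\tfrac12\sqrt{\nu[x,x+r)}\big)\,dx\\&\ge2(1-r)\,\Phi\big(-\tfrac12\sqrt{Tr/(1-r)}\big),\end{aligned}$$
by the Neyman–Pearson lemma and convexity. Multiply by $r/2$ and integrate. Fatou's lemma gives $c_*\ge\int_0^\infty v\,\Phi(-\sqrt v/2)\,dv=12$.

For the upper bound we use the following result of Rubin and Song (1995). In the model $dY(x)=1\{x\ge\theta'\}dx+T^{-1/2}dW(x)$ on the line, the posterior mean under Lebesgue measure has mean squared error $16\zeta(3)/T^2$ for every $\theta'$.

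Let $\nu$ put mass $T/j$ at each of $1/j,\dots,j/j$, and let $\theta'=(\lceil j\theta\rceil-1)/j$. The observations (2.1) are distributed as $j$ times the increments of $Y$ over the $j$ grid cells. These increments are sufficient when $\theta'$ is restricted to the grid. Also, $\theta-\theta'$ is uniform and independent of $\theta'$ and the data. Hence $B(\nu)\le16\zeta(3)/T^2+1/(12j^2)$, and we let $j\to\infty$. □

**Proof of Theorem 2.1.** The upper bounds are in Theorem 2.2, and the bounds for $c_*$ in Lemma 5.4. For the lower bounds, take $h=0$ and $\tau$ uniform. After division by $\Delta$, a measurement in $[0,1]$ is a canonical observation of mass $\Delta^2$, and one outside $[0,1]$ is uninformative. Given the randomization, the first stage has some mass $T$, and the others have total mass at most $n\Delta^2-T$. Lemma 5.3 and (5.1) give
$$R_K(n)\ge(1-\alpha)\,c_*\,486^{K-1}H_K(n\Delta^2+2C).$$
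Since $n\Delta^2\to\infty$ and $\alpha$ is arbitrary, both parts follow. □

**Proof of Theorem 2.3.** Take $h=0$, and write $T=n\Delta^2$ and $a=a_n$. Note that $\log T$ is of order $\log n$.

An interval of length $r=\min(a,1)/T$ always contains at most $2/\Delta^2+2$ design points. Two change points at distance $r$ therefore have bounded Kullback–Leibler divergence, and the maximal risk is at least $cr^2$. This settles the case $a\ge(\log T)/T$.

Now let $a<(\log T)/T$. By symmetry we may suppose that $G=\{\tilde\tau\ge\frac12\}$ has probability at least $\frac12$ when $\tau=\frac12$. Put $\theta_j=\frac12-a-j/T$ for $j=1,2$, and let $f_j$ be the corresponding first-stage densities. On $G$, the second stage has the same conditional law under $\theta_1$ and $\theta_2$. The sum of the two risks is thus at least $(2T^2)^{-1}\int_G\min(f_1,f_2)$.

Under $\tau=\frac12$, the first-stage log likelihood ratio of $\theta_j$ against $\frac12$ is $N(-v_j/2,v_j)$, with $v_j\le Ta+2+\Delta^2$. It falls below $-v_j-1$ with probability at most $\Phi(-\sqrt2)<1/8$. Hence
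$$\int_G\min(f_1,f_2)\ge\tfrac14e^{-Ta-3-\Delta^2}.$$
The maximal risk is then at least $cT^{-3}$, which is more than required. □

## 6. Proofs: Smallest jumps

Suppose $\Delta>0$. Put $M=L/\Delta$, $\lambda=n\Delta^3/(48L)$ and
$$\psi(x)=\operatorname{sign}(x)\,(\Delta/2-2L|x|)_+,\qquad\operatorname{sign}(0)=1.$$
Then $\psi$ vanishes for $|x|\ge1/(4M)$, and $\int\psi^2=\Delta^3/(24L)$. The function $Lx+\psi(x-\tau)$ satisfies (1.1) and (A2). Let $P_\tau$ be the law of a given procedure under this function, and $P_\circ$ its law under the function $Lx$.

Let $\ell_k$ be the log likelihood ratio of $P_\tau$ against $P_\circ$ after $k$ stages. Put $I_k(\tau)=\frac12\sum\psi(x_i-\tau)^2$, summed over these stages. Whatever the data,
$$\int_0^1I_k(\tau)\,d\tau\le\lambda. \tag{6.1}$$
For part (A), define $\beta_1=\log_KM$ and $\beta_{k+1}=e^{\beta_k}$. Then $\beta_{K+1}=M$ and $\lambda/\beta_1\to\rho$.

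**Lemma 6.1.** *Under the assumptions of Theorem 2.4(A), $\limsup S_K(n)\le\rho$.*

**Proof.** We may suppose $\rho<\infty$. Let $P$ be the joint law with $\tau$ uniform and the data drawn from $P_\tau$. Fix a small $\alpha>0$, and define
$$A_k=\{I_k\le(1-2\alpha)\beta_k\},\qquad B_k=\{\ell_k\le(1-\alpha)\beta_k\}.$$
The first design is independent of $\tau$, so (6.1) gives $P(A_1^c)\le\lambda/\{(1-2\alpha)\beta_1\}$.

Under $P_\tau$ we have $\ell_k-I_k=\sum\psi(x_i-\tau)\varepsilon_i$, so $\exp\{a(\ell_k-I_k)-a^2I_k\}$ has mean one. The choice $a=\alpha/2$ yields
$$P(A_k\setminus B_k)\le e^{-\alpha^2\beta_k/4}\to0.$$

For $k<K$, the quantity $I_{k+1}(\tau)$ is determined by the first $k$ stages. Changing measure to $P_\circ$ on $B_k$ and using (6.1),
$$P(B_k\setminus A_{k+1})\le\beta_{k+1}^{1-\alpha}\,\frac{\lambda}{(1-2\alpha)\beta_{k+1}}\to0,$$
because $\lambda=O(\beta_1)$ and $\beta_{k+1}\ge e^{\beta_1}$. The same change of measure gives
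$$P(B_K,\ |\hat\tau-\tau|\le1/M)\le2M^{-\alpha}\to0.$$
Adding these bounds, $P(|\hat\tau-\tau|\le1/M)\le\rho/(1-2\alpha)+o(1)$, uniformly over procedures. □

**Lemma 6.2.** *Under the assumptions of Theorem 2.4(A), $\liminf S_K(n)\ge\min(\rho,1)$.*

**Proof.** We may suppose $\rho>0$. Fix $0<\rho'<\min(\rho,1)$. Regard $[0,1]$ as a circle and choose a uniformly random arc of length $\rho'$. It contains $\tau$ with probability $\rho'$, and we condition on this event.

*First stage.* Measure at the points $i/m$ within distance $1/M$ of the arc, where now
$$m=\lceil48(1+5\alpha)L\Delta^{-3}\beta_1\rceil.$$
For small $\alpha$ and large $n$ this takes at most $(1-\alpha)n$ measurements. Let $\delta=\alpha/24$. Among the midpoints of neighbouring design points, choose candidates $t$ along the arc, at mutual distances of order $1/M$, so that each point of the arc is within $\delta/M$ of a candidate. There are $O(M)$ of them. Call $t$ *false* if $|t-\tau|>1/(4M)$; all but $O(1)$ candidates are false. Let $t^*$ be a candidate nearest to $\tau$.

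The statistic
$$X(t)=\sum_i\psi(x_i-t)(y_i-Lx_i)$$
is normal with variance $2\Lambda$, where $\Lambda\sim(1+5\alpha)\beta_1$. Pairing the design points $t\pm v$ shows that its mean is
$$\sum_{v>0}\psi(v)\{g(t+v)-g(t-v)-2Lv\}.$$
For false $t$ this is at most zero. For $t=t^*$ and $v<1/(4M)$, the expression in braces is at least $2\psi(v)-\Delta1\{v\le\delta/M\}$. Consequently $EX(t^*)\ge2\Lambda(1-12\delta-o(1))$.

Retain $t$ if $X(t)\ge2\Lambda(1-\alpha)$. Then $t^*$ is retained with probability tending to one. For small $\alpha$ and large $n$, a false candidate is retained with probability at most $e^{-(1-\alpha)^2\Lambda}\le\beta_2^{-1-\alpha}$.

*Stages $k=2,\dots,K$.* For each surviving $t$, take $\lceil128\beta_k/\Delta^2\rceil$ measurements at each of the points $t\pm1/(8M)$. Retain $t$ if the right average exceeds the left one by at least $\Delta/2$. The expected difference is at most $\Delta/4$ for false $t$, and at least $3\Delta/4$ for $t^*$. In either case the decision is wrong with probability at most $e^{-2\beta_k}=\beta_{k+1}^{-2}$.

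The expected number of candidates entering stage $k$ is $O(1+M\beta_k^{-1-\alpha})$. Each later stage therefore has expected cost $o(M/\Delta^2)=o(n)$. We abort if the budget would be exceeded, which happens with probability $o(1)$. After stage $K$ the expected number of false survivors is $O(M^{-\alpha})$, and $t^*$ survives with probability tending to one. Reporting any survivor gives $\liminf S_K(n)\ge\rho'$. □

**Proof of Theorem 2.4.** Part (A) follows from Lemmas 6.1 and 6.2.

For (B), suppose by symmetry that $G=\{\hat\tau\ge\frac12\}$ has $P_\circ(G)\ge\frac12$. The Kullback–Leibler divergence $\mathrm{KL}(P_\circ,P_\tau)$ equals $E_\circ I_K(\tau)$. By (6.1), it is at most $4\lambda$ for some $\tau\in[0,\frac14]$. Reducing the data to the indicator of $G$ gives
$$\tfrac12\log\{1/P_\tau(G)\}-\log2\le4\lambda.$$
Thus $P_\tau(G)\ge e^{-8\lambda}/4$, and on $G$ the squared error is at least $1/16$. □
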